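# The Sharp Momentum Speedup of Normalized Gradient Descent along a Manifold of Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent with learning rate $\eta$ does not stop at a manifold of minimizers. It oscillates across the manifold and drifts along it, on a time scale of $\eta^{-2}$ steps. A period-two calculation suggests that momentum $\beta$ should speed up motion at the Edge of Stability by $\Lambda=(1+\beta)/(1-\beta)$, but momentum also creates other stable oscillations. We prove that $\Lambda$ is the exact worst-case speedup of the drift, whatever the oscillation.

The result covers every smooth nonnegative loss with a nondegenerate zero-loss manifold, in any codimension and from any point of its basin. It holds as $\eta\to0$ with $\eta\log(1/\eta)/(1-\beta)\to0$, under a non-underflow condition that polynomially small noise guarantees with high probability. With or without momentum, the iterates follow the same differential inclusion, and momentum runs its clock at least $\Lambda$ times faster. Period-two oscillation attains the bound. With one sharp direction, both methods trace the same sharpness-reducing curve, and a suitable $\beta$ cuts the number of steps from order $\eta^{-2}$ to $O(\eta^{-1}\log^2(1/\eta))$. With several, momentum can change which Hessian eigenvalue is reduced.

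For one sharp direction, the factor $\Lambda$ extends to norms whose dual is smooth at that direction, wherever the drift without momentum is nonzero. In the Euclidean norm, the drift survives in the continuous-time momentum flow.

## 1. Introduction

Normalized steepest descent with momentum (NSD-M) averages past gradients and then takes a step of fixed length in a chosen norm. It includes `NormGD-M`, `Signum` and `Muon`. A recent paper [1] explains why the averaging helps even without gradient noise. At the Edge of Stability (EoS) [4], the sharp part of the gradient alternates in sign, the buffer cancels it, and more of the step is left for slow motion. For an oscillation of period two, the predicted gain is

$$\Lambda:=\frac{1+\beta}{1-\beta}.$$

The proved gain is much smaller. Theorem 1 of [1] concerns the loss $Lx^2/2-by$ and guarantees a factor that is below $1.001$ and tends to one as $\beta\to1$. The obstacle is that the oscillation need not have period two, and [1] leaves the classification of attractors open even for that model. In high dimension a classification looks out of reach. We therefore ask:

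*Does the full factor $\Lambda$ survive on general losses, when nothing is known about the shape of the oscillation?*

We answer this for the slow motion that remains once an overparameterized model has fitted its data. In that phase `NormGD` drifts along the manifold of minimizers and reduces sharpness [2]. The oscillation itself drives the drift. An oscillation that the buffer cancels poorly leaves less room for slow motion, but it also pushes harder. We show that the net effect is never worse than at period two.

**Contributions.** Section 2 introduces a clock built from the buffer norms and proves that its average rate is at least $\Lambda$, up to a boundary term. Section 3 applies it to smooth losses with a nondegenerate manifold of minimizers.

- Theorem 4 shows that this clock governs the drift of `NormGD-M` in any codimension, with no eigengap. It assumes that $\eta$ and $\eta\log(1/\eta)/(1-\beta)$ are small, and that the buffer and gradient do not underflow together.
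- Theorem 6 shows that $\Lambda$ is optimal. It also shows that any $\beta>0$ can make the method follow a lower Hessian eigenvalue.
- Theorem 7 obtains the same factor in other norms, for one sharp direction at which the dual norm is smooth and the drift is nonzero.
- Theorem 8 treats the Euclidean continuous-time flow. From positive loss, it cannot converge to a minimizer at which all positive Hessian eigenvalues can be lowered together to first order.

## 2. A general mechanism for momentum acceleration along minimizers

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $|\cdot|$ be the Euclidean norm. Write $g_t=\nabla f(\theta_t)$ and $\varepsilon=1-\beta$, where $\beta\in[0,1)$. A *run* of NSD-M starts from $m_0=0$ and satisfies

$$m_t=\beta m_{t-1}+\varepsilon g_{t-1},\qquad \theta_t=\theta_{t-1}-\eta u_t+\xi_t, \tag{1}$$

where $\|u_t\|\le1$ and $\langle m_t,u_t\rangle=\|m_t\|_*$. The Euclidean case $u_t=m_t/|m_t|$ is `NormGD-M`. The perturbations $\xi_t$ are arbitrary subject to $|\xi_t|\le\eta^4$, and may be zero.

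**The momentum clock.** For $m_t\ne0$, define

$$A_t:=\sum_{j=0}^{t-1}\beta^j\|m_{t-j}\|_*,\qquad z_t:=\frac{A_t}{\|m_t\|_*}\ge1. \tag{2}$$

Each step deposits in the buffer a tangential push proportional to $\eta\|m_t\|_*$. These pushes accumulate with total weight $\eta A_t$, and normalization divides them by $\|m_t\|_*$. We will show that step $t$ advances the drift by the time $\eta^2(2z_t-1)$. Without momentum $z_t=1$. On a symmetric period-two orbit the buffer norm is constant, so $2z_t-1\to\Lambda$. No bounded sequence of buffer norms is slower on average.

**Lemma 1 (Clock inequality)** *If $m_{t-1}$ and $m_t$ are nonzero, then*

$$2z_t-1\ \ge\ \Lambda-\frac{2\beta}{\varepsilon^2}\log\frac{A_t}{A_{t-1}}. \tag{3}$$

*The same holds with $z_t$ replaced by $\min\{z_t,Z\}$, for any $Z\ge2/\varepsilon$.*

**Proof of Lemma 1.** Since $A_t=\beta A_{t-1}+\|m_t\|_*$ and $x\ge1+\log x$,

$$\frac1{z_t}=1-\beta\frac{A_{t-1}}{A_t}\le\varepsilon+\beta\log\frac{A_t}{A_{t-1}}.$$

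The inequality $(\varepsilon z_t-1)^2\ge0$ gives $z_t\ge2/\varepsilon-1/(\varepsilon^2z_t)$. The right side is below $2/\varepsilon$, so it also bounds $\min\{z_t,Z\}$ from below. Substituting the displayed bound proves both claims. ∎

### 2.1. Case study: scale-invariant losses

For losses such as those produced by normalization layers, the mechanism is exact at every learning rate. The Hessian scales as $|\theta|^{-2}$ along rays, so flatter points lie outward.

**Proposition 2 (Exact speedup under scale invariance)** *Let $f$ be smooth on $\mathbb R^d\setminus\{0\}$, with $f(c\theta)=f(\theta)$ for $c>0$. Every unperturbed `NormGD-M` run with $m_t\neq0$ for $t\ge1$ satisfies*

$$|\theta_t|^2-|\theta_0|^2=\eta^2\sum_{j=1}^t(2z_j-1)\ \ge\ \Lambda\eta^2t-O(1)\qquad(t\to\infty).$$

*For $\beta=0$ the left side equals $\eta^2t$.*

**Proof of Proposition 2.** Scale invariance gives $\langle g_t,\theta_t\rangle=0$. Hence

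$$\langle m_t,\theta_t\rangle=\beta\langle m_{t-1},\theta_{t-1}\rangle-\eta|m_t|=-\eta A_t .$$

Expanding $|\theta_{t-1}|^2=|\theta_t+\eta u_t|^2$ gives the identity. In particular $|\theta_t|\ge|\theta_0|$, so the gradients and $A_t$ are bounded. Now sum Eq. (3). ∎

## 3. Training overparameterized losses using NSD with momentum

**Assumption 3** *The loss $f:\mathbb R^d\to[0,\infty)$ is smooth and vanishes on a smooth embedded submanifold $\Gamma$ of codimension $k$, where $1\le k<d$. The Hessian $H(y)=\nabla^2f(y)$ has rank $k$ at every $y\in\Gamma$.*

This assumption is in force from now on. Let $\mathcal U$ be the set of points from which gradient flow converges to a point of $\Gamma$, and let $\Phi(\theta)$ be that limit. The set $\mathcal U$ is an open neighborhood of $\Gamma$, and $\Phi$ is twice differentiable with locally Lipschitz second derivative [2, Section 4.2].

**The drift set.** Let $P_y$ be the orthogonal projector onto the tangent space at $y$, and let $\nabla_\Gamma$ be the gradient along $\Gamma$. Define

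$$\mathcal D(y):=\operatorname{conv}\big\{\tfrac12D^2\Phi(y)[v,v]:\ |v|=1,\ P_yv=0\big\}.$$

Let $\mathcal D_0(y)\subseteq\mathcal D(y)$ be the same hull with $v$ restricted to eigenvectors of $H(y)$. For a unit eigenvector with eigenvalue $\lambda>0$, Section B.1 shows that

$$\tfrac12D^2\Phi(y)[v,v]=-\frac1{4\lambda}P_y\nabla^3f(y)[v,v]. \tag{4}$$

This equals $-\frac14\nabla_\Gamma\log\lambda$ when $\lambda$ is simple. So for simple eigenvalues $\lambda_1>\dots>\lambda_k$,

$$\mathcal D_0=-\tfrac14\operatorname{conv}\{\nabla_\Gamma\log\lambda_1,\dots,\nabla_\Gamma\log\lambda_k\}.$$

Call $y$ *spectrally stationary* if $0\in\mathcal D_0(y)$. This means that no tangent direction lowers all positive eigenvalues to first order. When $k=1$, the inclusion $Y'\in\mathcal D(Y)$ is the flow

$$X'=-\tfrac14\nabla_\Gamma\log\lambda_1(X), \tag{5}$$

which [2] obtained for `NormGD` in the time variable $\eta^2t$.

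**Regular runs.** Put

$$\tau:=\eta/\varepsilon,\qquad \delta:=\tau\log(1/\eta).$$

A run is *$K$-regular* if $m_t\ne0$ and $\max\{\|m_t\|_*,\|g_{t-1}\|_*\}\ge\eta^K$ at every step $t\ge1$ under consideration. Here $K\ge1$ is fixed but arbitrary. This is a quantitative analogue of avoiding the exceptional set in [1], on which the iterate lands exactly on the valley floor.

**Provable acceleration for every oscillation.** The next theorem is the main result.

**Theorem 4 (Acceleration of the drift of `NormGD-M`)** *Fix $K$, a point $\theta^\circ\in\mathcal U$ and a horizon $\bar s>0$, and put $y^\circ=\Phi(\theta^\circ)$. Assume that up to time $\bar s$, all solutions of*

$$Y'(s)\in\mathcal D(Y(s)),\qquad Y(0)=y^\circ, \tag{6}$$

*stay in the relative interior of a compact set $\mathcal K\subseteq\Gamma$. Then there is $C>0$, and for every $\omega>0$ there is $\delta_0\in(0,1/3)$, with the following property.*

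*Take any $K$-regular `NormGD-M` run with $\eta,\ \delta,\ |\theta_0-\theta^\circ|\le\delta_0$. There are a step $t_0\le C/\eta$ and a solution $Y$ of Eq. (6) on $[0,\bar s]$ such that, with*

$$s_t:=\eta^2\sum_{j=t_0+1}^t(2z_j-1),\qquad T:=\min\{t:s_t\ge\bar s\},$$

*the following hold.*

*(i) For $t_0\le t\le T$, we have $|\theta_t-Y(\min\{s_t,\bar s\})|\le\omega$ and $f(\theta_t)\le C\eta^2/(1-\beta)$.*

*(ii) For $\beta=0$ the clock is exactly $s_t=\eta^2(t-t_0)$. For every $\beta$ and all $t_0\le a\le b\le T$,*

$$s_b-s_a\ \ge\ \frac{1+\beta}{1-\beta}\,\eta^2(b-a)-\omega,\qquad\text{and}\qquad T\le\frac{1-\beta}{1+\beta}\cdot\frac{\bar s+\omega}{\eta^2}.$$

*(iii) If also $1-\beta\le\delta_0$, then $Y$ can be chosen with $Y'\in\mathcal D_0(Y)$.*

*Finally, suppose that $\theta^\circ\notin\Gamma$ and that the $\xi_t$ are independent and uniform in the ball of radius $\eta^{K_0}$, for a fixed $K_0\ge4$. Then the conclusions hold with probability $1-O(\eta)$ without assuming regularity.*

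The condition on $\mathcal K$ holds for every $\bar s$ if $\Gamma$ is compact, and it always holds for small $\bar s$. The theorem is uniform in $\beta$, so momentum may approach one as the learning rate decreases.

**Corollary 5 (A nearly quadratic speedup)** *In the setting of Theorem 4, let $\eta\to0$ with $1-\beta=\eta\log^2(1/\eta)$. Then $T=O(\eta^{-1}\log^2(1/\eta))$.*

*(i) If $k=1$, then $\theta_T\to X(\bar s)$, where $X$ solves Eq. (5) from $y^\circ$.*

*(ii) For any $k$, if $y^\circ$ is not spectrally stationary and $\bar s$ is small enough, then $\liminf|\theta_T-y^\circ|>0$.*

*Regular runs with $\beta=0$ need $\Omega(\eta^{-2})$ steps after $t_0$ to move any fixed distance.*

Steps of length $\eta$ cannot cover a fixed distance in fewer than order $\eta^{-1}$ steps. The count is therefore optimal up to the logarithms.

For an example in high codimension, take $f=\frac12\|W_1W_2-M\|_F^2$ with square factors and invertible $M$. Gradient flow conserves the imbalance $\psi=\|W_1\|_F^2-\|W_2\|_F^2$. Unit normals have the form $v=(RW_2^\top,W_1^\top R)$. Differentiating $\psi\circ\Phi=\psi$ twice gives

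$$\big\langle\nabla\psi,\tfrac12D^2\Phi[v,v]\big\rangle=\|RW_2^\top\|_F^2-\|W_1^\top R\|_F^2 .$$

So every solution of Eq. (6) has $d\psi/ds\le-3/5$ while $\sigma_{\min}(W_1)\ge2\sigma_{\max}(W_2)$.

**Optimality of the factor and need for an inclusion.** The next theorem follows two particular oscillations on a general loss.

**Theorem 6 (Period two and period four)** *Fix $\beta\in(0,1)$ and $y^\circ\in\Gamma$. Let $\lambda$ be a simple positive eigenvalue of $H(y^\circ)$ with unit eigenvector $v$. Let $X$ solve $X'=-\frac14\nabla_\Gamma\log\lambda(X)$ from $y^\circ$. The following hold for `NormGD-M` as $\eta\to0$, uniformly over the perturbations, with $s_t=\eta^2\sum_{j=1}^t(2z_j-1)$.*

*(i) Suppose that $X$ exists on $[0,\bar s]$ and that $\lambda$ is the simple top eigenvalue along it. If $|\theta_0-y^\circ-\frac\eta2v|\le\eta^2$, then for $t\le\bar s/(\Lambda\eta^2)$ the run is $2$-regular and*

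$$s_t=\Lambda\eta^2t+O(\eta),\qquad\theta_t=X(\Lambda\eta^2t)+o(1),\qquad f(\theta_t)=O(\eta^2).$$

*(ii) Suppose that every other positive eigenvalue of $H(y^\circ)$ has the form $q\lambda$ with*

$$q<\frac{2\beta}{1+\beta^2}\qquad\text{or}\qquad1<q<\frac{(1+\beta)^2}{1+\beta^2}. \tag{7}$$

*There is $c>0$ such that if $|\theta_0-y^\circ-\eta v|\le\eta^2$, then $\theta_t=X(s_t)+o(1)$ for $t\le c\eta^{-2}$.*

Part (i) shows that $\Lambda$ cannot be increased in Theorem 4. Part (ii) shows that Eq. (6) cannot be replaced by Eq. (5), even with small noise. For instance, take $f=\frac12(qe^yx_1^2+e^{-y}x_2^2)$ near the origin, with $q$ in the second range of Eq. (7). These runs increase $y$, and so they increase the top eigenvalue.

**Other norms.** Now let $f=r^2/2$, with $r$ smooth and $\nabla r\ne0$ on $\Gamma$. The generalized sharpness of [7] is

$$S(y):=\max_{\|u\|\le1}\langle u,H(y)u\rangle=\|\nabla r(y)\|_*^2 .$$

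Where the dual norm is smooth near $\nabla r(y)$, let $G(y)$ be its Hessian at $\nabla r/\|\nabla r\|_*$, and put

$$\gamma(y):=\tfrac14\big\langle\nabla_\Gamma\log S,\ G\,\nabla_\Gamma\log S\big\rangle .$$

**Theorem 7 (The same factor in other norms)** *Fix $K$. Let $\mathcal K\subseteq\Gamma$ be compact, with $y^\circ$ in its relative interior. Assume that for all $y\in\mathcal K$ the dual norm is smooth near $\nabla r(y)$ and $\gamma(y)>0$. Let $y_t$ be the projection of $\theta_t$ to $\Gamma$ along steepest-descent curves.*

*There is $C>0$ such that the following holds for every $K$-regular NSD-M run with $\eta$, $\delta$ and $|\theta_0-y^\circ|$ sufficiently small. Let $n=\lceil\sqrt\delta/\eta\rceil$ and $a\ge C(|\theta_0-y^\circ|+\delta)/\eta$. If $y_0,\dots,y_{a+n}\in\mathcal K$, then*

$$\frac{\log S(y_a)-\log S(y_{a+n})}{n}\ \ge\ \Lambda\eta^2\big(\gamma(y_a)-C\sqrt\delta\big).$$

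*For $\beta=0$ the left side equals $\eta^2(\gamma(y_a)+O(\sqrt\delta))$.*

For `Muon` with an exact polar factor and the buffer of Eq. (1), the smoothness assumption holds when each matrix block of $\nabla r$ has full rank. The theorem says nothing about `Signum`, for which $G=0$.

**Zero learning rate.** Letting $\eta\to0$ with $\tau$ fixed gives the flow studied in [1, Section B.3]:

$$\tau\dot m=\nabla f(\theta)-m,\qquad\dot\theta=-u,\qquad|u|\le1,\quad\langle m,u\rangle=|m|. \tag{8}$$

Solutions are absolutely continuous and satisfy these relations almost everywhere. The experiment in [1] finds almost no effect of $\tau$ on the training loss. The effect on the choice of minimizer is large: gradient flow can converge to any point of $\Gamma$, whereas the momentum flow cannot.

**Theorem 8 (The drift survives in continuous time)** *If $y^*\in\Gamma$ is not spectrally stationary, there is a ball around $y^*$ with the following property. For every $\tau>0$, no solution of Eq. (8) with $f(\theta(0))>0$ stays in the ball for all large times. The initial buffer is arbitrary.*

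**Remark 9 (Scope of the comparison)** *As in [1], the methods are compared at the same learning rate. The speedup concerns motion along minimizers, and we make no claim about a constant slope such as the term $-by$. For $k\ge2$, Theorem 4 compares clocks and does not identify which solution of Eq. (6) a run selects. Its loss bound is larger by a factor of order $1/(1-\beta)$ than the loss at period two.*

## 4. Conclusion

For regular runs near a nondegenerate manifold of minimizers, with $\eta$ and $\delta$ small, the period-two prediction of [1] is the exact worst case for the drift of `NormGD-M`. No attractor needs to be identified, because the drift is timed by a clock whose lower bound telescopes. The attractor still matters for the direction of the drift when there are several sharp directions. Determining that direction from a typical initialization remains open.

## Appendix A. Related work

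**Drift along a manifold of minimizers.** The closest theorem is due to Arora, Li and Panigrahi [2]. They derive Eq. (5) for `NormGD` without momentum, assuming an eigengap, tiny perturbations and a condition on the state at the start of the drift phase. For $\beta=0$ their result identifies the eigenvalue, which Theorem 4 does not. Tracking $\Phi(\theta_t)$ by a second-order expansion, and Eq. (4), come from [2, 9]. Josz [8] uses conserved quantities of gradient flow to show that `NormGD` with diminishing steps selects flat minima. Caporali et al. [3] design a step-size rule for the same purpose. The new issue here is a buffer that remembers an unknown oscillation.

**Momentum and slow motion.** The cancellation mechanism, the prediction $\Lambda$, and the aim of bounding progress without classifying attractors are from [1]. Lu et al. [10] prove that unnormalized momentum accelerates motion along a river by permitting a larger learning rate. Regis and Chewi [13] study continuous-time models of the EoS, including heavy ball. For stochastic gradient descent, Wang et al. [15] find that momentum leaves the small-learning-rate limit unchanged, and Cowsik et al. [5] study how to scale momentum to speed up the noise-driven drift. The drift considered here is driven by deterministic oscillation.

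**Conservation laws under momentum.** Momentum is known to break conservation laws of gradient flow [12, 14]. Heo et al. [6] found the factor $(1+\beta)/(1-\beta)$ in the norm growth of scale-invariant weights under unnormalized momentum. The identity in Proposition 2 is the normalized counterpart of their computation. Normalization makes the effective step $\eta/|m_t|$ vary in an uncontrolled way, and Lemma 1 handles this variation. Lemma 10 uses the standard device of adding a position–momentum term to an energy, as in [11]. The proof of Theorem 8 is an instability argument of Chetaev type.

## Appendix B. Analysis of `NormGD-M` near a manifold of minimizers

Constants $c,C>0$ may depend on the loss, the norm, $K$, $\mathcal K$, $\theta^\circ$ and $\bar s$, but not on $\eta$ or $\beta$. We always have $\eta\le\tau\le\delta\le1$, and in particular $\varepsilon\ge\eta$.

### B.1. Local geometry

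Differentiating $\Phi$ along gradient flow gives

$$D\Phi(\theta)\nabla f(\theta)=0. \tag{9}$$

Expand this identity at $\theta=y+sv$, with $y\in\Gamma$. The first-order term gives $D\Phi(y)H(y)=0$. Since $\Phi$ fixes $\Gamma$, it follows that $D\Phi(y)=P_y$. The second-order term gives

$$D^2\Phi(y)[v,H(y)v]+\tfrac12P_y\nabla^3f(y)[v,v]=0,$$

which proves Eq. (4). Write $y=\Phi(\theta)$ and $x=\theta-y$. From $\Phi(y+x)=\Phi(y)$ we also get $P_yx=O(|x|^2)$.

The following bounds hold for any $C^2$ retraction $\Phi$ onto $\Gamma$, on a sufficiently small compact neighborhood $\mathcal N$ of $\mathcal K$:

$$c|x|^2\le f(\theta)\le\langle\nabla f(\theta),x\rangle,\qquad|\nabla f(\theta)|\le C|x|. \tag{10}$$

Indeed, $|x|$ is comparable to the distance from $\theta$ to $\Gamma$, and by the rank assumption $f$ is comparable to its square. Taylor expansion at $y$ gives $\langle\nabla f,x\rangle=2f+O(|x|^3)$. We write $y_t=\Phi(\theta_t)$ and $x_t=\theta_t-y_t$.

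### B.2. Confinement of the oscillation

The first lemma holds in every norm and for every such retraction. Put $E_t:=f(\theta_t)+\tau\|m_t\|_*$.

**Lemma 10 (Confinement)** *There are $C_0,\rho_0>0$ with the following property. Suppose that $\theta_a\in\mathcal N$ and $E_a\le\rho^2$, where $C_0\tau\le\rho\le\rho_0$. Up to and including the first step $t\ge a$ with $y_t\notin\mathcal K$, the iterates remain in $\mathcal N$ and*

$$E_t\le C\eta\tau,\qquad|x_t|\le C\sqrt{\eta\tau}\qquad\text{whenever }t\ge a+C(\rho+\delta)/\eta. \tag{11}$$

**Proof of Lemma 10.** We contract a modified energy on successively smaller scales. Fix a scale $\varrho\in[C_0\tau,\rho]$. Suppose that $\theta_t\in\mathcal N$, $y_t\in\mathcal K$ and $E_t\le4\varrho^2$. Then $|x_t|\le C\varrho$, so for small $\rho_0$ the next step stays in $\mathcal N$.

Equation (1) gives $\varepsilon\langle g_t,u_{t+1}\rangle\ge\|m_{t+1}\|_*-\beta\|m_t\|_*$. Smoothness of $f$ then yields

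$$E_{t+1}\le E_t-\eta\|m_t\|_*+C\eta^2. \tag{12}$$

Let $R_t=\langle m_t,x_t\rangle$. By Eq. (10) and $|x_{t+1}-x_t|\le C\eta$,

$$R_{t+1}\ge\beta R_t+\varepsilon f(\theta_t)-C\eta\|m_{t+1}\|_* .$$

We have $\|m_{t+1}\|_*\le\|m_t\|_*+C\varepsilon|x_t|$ and $\eta\le\varepsilon\varrho$. Also $C\eta|x_t|\le f(\theta_t)/2+C'\eta^2$. Hence

$$R_{t+1}-R_t\ge\tfrac\varepsilon2f(\theta_t)-C\varepsilon\varrho\|m_t\|_*-C\eta^2 .$$

Set $V_t=E_t-c_0(\tau/\varrho)R_t$, with $c_0$ a small constant. Then $|V_t-E_t|\le E_t/4$, and

$$V_{t+1}-V_t\le-\frac\eta2\|m_t\|_*-\frac{c_0\eta}{2\varrho}f(\theta_t)+C\eta^2\le-\frac{c\eta}\varrho V_t+C\eta^2 .$$

Start at a step $b$ with $E_b\le\varrho^2$. Induction gives

$$E_t\le\tfrac53\varrho^2e^{-c\eta(t-b)/\varrho}+C_1\eta\varrho. \tag{13}$$

To close the induction, choose $C_0$ so large that $C_1\eta\varrho\le\varrho^2/8$. Then Eq. (13) gives $E_t\le2\varrho^2$, and Eq. (12) gives $E_{t+1}\le4\varrho^2$.

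After $O(\varrho/\eta)$ steps we have $E_t\le(\varrho/2)^2$. Halve the scale repeatedly until $\varrho\in[C_0\tau,2C_0\tau)$. This takes $O(\rho/\eta)$ steps in total. At the last scale, Eq. (13) gives $E_t\le C\eta\tau$ after $O(\delta/\eta)$ further steps. The bound on $x_t$ follows from Eq. (10). ∎

### B.3. Memory of the buffer

At step $t$, the numbers $w_j:=\beta^j\|m_{t-j}\|_*/A_t$, for $0\le j<t$, sum to one. Regularity puts almost all of this weight on nearby iterates. Let $J:=\lceil(K+3)\log(1/\eta)/\varepsilon\rceil$.

**Lemma 11 (Short memory)** *In any norm, suppose that a run is $K$-regular and stays in a fixed compact set up to step $t$. Then*

$$\eta^{K+1}\le A_t\le C/\eta,\qquad\sum_{j\ge J}w_j\le C\eta,\qquad\eta\sum_{j<t}\beta^jA_{t-j}\le C\delta A_t .$$

*Moreover, $|\theta_{t-j}-\theta_t|\le C\delta$ for $j<\min\{J,t\}$.*

**Proof of Lemma 11.** We have $A_t\ge\|m_t\|_*+\beta\|m_{t-1}\|_*\ge\varepsilon\|g_{t-1}\|_*$, so regularity gives the lower bound. The buffers are bounded, which gives the upper bound.

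Since $\beta^J\le\eta^{K+3}$, the terms with $j\ge J$ contribute at most $C\eta^{K+2}\le C\eta A_t$ to $A_t$, and likewise to $\eta\sum_j\beta^jA_{t-j}$. For $j<J$, use $\beta^jA_{t-j}\le A_t$ and $\eta J\le C\delta$. The last claim holds because each step has length $O(\eta)$. ∎

Suppose that $|x_t|\le C\delta$. In a $w$-average of Lipschitz functions, we may then replace every $\theta_{t-j}$ by $y_t$ at a cost of $O(\delta)$.

Extend $D^2\Phi$ linearly to symmetric matrices by $D^2\Phi[vv^\top]=D^2\Phi[v,v]$, and write $[U,H]=UH-HU$.

**Lemma 12 (Drift identity)** *Suppose that a `NormGD-M` run is $K$-regular and stays in a fixed compact subset of $\mathcal U$ up to step $t\ge1$, and that $|x_t|\le C\sqrt{\eta\tau}$. Then there is $U_t\succeq0$ of trace one such that*

$$y_t-y_{t-1}=\eta^2(2z_t-1)\Big(\tfrac12D^2\Phi(y_t)[U_t]+O(\delta)\Big), \tag{14}$$

$$\operatorname{tr}(P_{y_t}U_t)\le C\delta,\qquad\big\|[U_t,H(y_t)]\big\|_F\le C\delta+\frac{C}{\sqrt\varepsilon\,(2z_t-1)}. \tag{15}$$

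**Proof of Lemma 12.** We follow two functions of the buffer to which the fresh gradient contributes nothing. Put

$$\Sigma_t=\sum_jw_ju_{t-j}u_{t-j}^\top,\qquad U_t=\frac{2z_t\Sigma_t-u_tu_t^\top}{2z_t-1}.$$

Since $w_0=1/z_t$, we have $0\preceq U_t\preceq2\Sigma_t$ and $\operatorname{tr}U_t=1$.

The first function is $Q_t=D\Phi(\theta_t)m_t$. By Eq. (9), $D\Phi(\theta_{t-1})m_t=\beta Q_{t-1}$. Expanding $D\Phi$ at $\theta_t$ gives

$$Q_t=\beta Q_{t-1}-\eta|m_t|\big(D^2\Phi(\theta_t)[u_t,u_t]+O(\eta)\big).$$

The same recursion holds at earlier steps, and $Q_0=0$. Hence $|Q_j|\le C\eta A_j$ for $j\le t$, and Lemma 11 gives

$$Q_t=-\eta A_t\big(D^2\Phi(y_t)[\Sigma_t]+O(\delta)\big).$$

Expanding $\Phi$ at $\theta_t$ gives

$$y_t-y_{t-1}=-\eta\frac{Q_t}{|m_t|}-\frac{\eta^2}2D^2\Phi(\theta_t)[u_t,u_t]+O(\eta^3).$$

These two formulas prove Eq. (14). The first bound in Eq. (15) follows from

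$$\sum_jw_j|P_{y_t}u_{t-j}|\le\frac1{A_t}\sum_j\beta^j|Q_{t-j}|+C\delta\le\frac{C\eta}{A_t}\sum_j\beta^jA_{t-j}+C\delta\le C\delta .$$

The second function is $Z_t=m_tg_t^\top-g_tm_t^\top$. Equation (1) gives $m_tg_{t-1}^\top-g_{t-1}m_t^\top=\beta Z_{t-1}$. Also $g_t=g_{t-1}-\eta\nabla^2f(\theta_t)u_t+O(\eta^2)$. Thus

$$Z_t=\beta Z_{t-1}-\eta|m_t|\big([u_tu_t^\top,\nabla^2f(\theta_t)]+O(\eta)\big).$$

Unrolling gives $Z_t=-\eta A_t\big([\Sigma_t,H(y_t)]+O(\delta)\big)$. On the other hand, $\|Z_t\|_F\le2|m_t||g_t|\le C|m_t|\sqrt{\eta\tau}$. Divide by $\eta|m_t|$ to obtain

$$z_t\big\|[\Sigma_t,H(y_t)]\big\|_F\le C\varepsilon^{-1/2}+C\delta z_t .$$

The definition of $U_t$ now gives the second bound. ∎

### B.4. The limiting dynamics

**Proof of Theorem 4.** It suffices to take any sequence of regular runs with $\eta,\delta,|\theta_0-\theta^\circ|\to0$, and to verify the conclusions along a subsequence. For (iii) we also assume $\beta\to1$.

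*Approach to the manifold.* Suppose that $\theta^\circ\notin\Gamma$. Its gradient-flow curve has finite length $\ell$, because Eq. (10) gives $|\nabla f|^2\ge cf$ near $y^\circ$. Fix a small $\rho>0$. In a tube around the initial arc of length $\ell-\rho$, the gradient is bounded away from zero. While the run stays in this tube,

$$|m_t-(1-\beta^t)g_{t-1}|\le C\eta\varepsilon\sum_{j<t}j\beta^j\le C\tau(1-\beta^t).$$

So $m_t\ne0$ and $u_t=g_{t-1}/|g_{t-1}|+O_\rho(\tau)$. By Gronwall's inequality, the run follows the arc with error $o(1)$ until step $a=\lfloor(\ell-\rho)/\eta\rfloor$. If $\theta^\circ\in\Gamma$, take $a=0$.

In both cases, eventually $|\theta_a-y^\circ|\le2\rho$ and $E_a\le C\rho^2$. Put $t_0=a+\lceil C(\rho+\delta)/\eta\rceil$. Between steps $a$ and $t_0$ the run moves by $O(\rho+\delta)$, so $y_t$ stays in $\mathcal K$. By Lemma 10, Eq. (11) holds from $t_0$ up to and including the first exit from $\mathcal K$.

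Let $\rho\to0$ sufficiently slowly along the sequence. Then $t_0\le C/\eta$ and $y_{t_0}\to y^\circ$. Up to that exit, all iterates lie in one compact subset of $\mathcal U$.

*The clock.* Let $T'$ be the first step after $t_0$ at which $s_t\ge\bar s$ or $y_t\notin\mathcal K$. Since $z_t\ge1$, eventually $T'\le(\bar s+1)\eta^{-2}$. For $t_0\le a\le b\le T'$, Lemmas 1 and 11 give

$$s_b-s_a\ge\Lambda\eta^2(b-a)-2\beta\tau^2\log\frac{A_b}{A_a}\ge\Lambda\eta^2(b-a)-C\tau\delta .$$

Take $a=t_0$ and $b=T'-1$, and use $\Lambda\eta^2(t_0+1)\le C\tau$. This gives $\Lambda\eta^2T'\le\bar s+C\tau$.

*The path.* On $[0,\min\{s_{T'},\bar s\}]$, let $\widehat Y$ interpolate the points $(s_t,y_t)$ linearly, and let $\widehat U(s)=U_t$ on $(s_{t-1},s_t]$. Since $|y_t-y_{t-1}|=O(\eta)$, Eq. (14) gives

$$\widehat Y'=\tfrac12D^2\Phi(\widehat Y)[\widehat U]+O(\delta).$$

Pass to a subsequence along which the interval lengths converge to some $s_*$, the curves $\widehat Y$ converge uniformly to $Y$, and $\widehat U$ converges weakly-$*$ to $U$. Then $Y$ takes values in $\mathcal K$ and $Y'=\frac12D^2\Phi(Y)[U]$.

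Almost everywhere we have $U\succeq0$ and $\operatorname{tr}U=1$, and Eq. (15) gives $P_YU=0$. So $U$ is a convex combination of matrices $vv^\top$ with $v$ a unit normal. Hence $Y$ solves Eq. (6).

By assumption, $Y(s_*)$ lies in the relative interior of $\mathcal K$. Since $y_{T'}\to Y(s_*)$, eventually $y_{T'}\in\mathcal K$. Therefore $T'=T$ and $s_*=\bar s$. Together with Eq. (11), this proves (i) and (ii).

For (iii), sum the second bound in Eq. (15) and use $T\le C\varepsilon/\eta^2$:

$$\int_0^{\bar s}\big\|[\widehat U,\nabla^2f(\widehat Y)]\big\|_F\,ds\le C\delta+\frac{C\eta^2T}{\sqrt\varepsilon}\le C(\delta+\sqrt\varepsilon)\to0 .$$

Thus $U$ commutes with $H(Y)$ almost everywhere. A common eigenbasis shows that $Y'\in\mathcal D_0(Y)$.

*Random perturbations.* Regularity was used only at steps $t\le(\bar s+1)\eta^{-2}$. It is automatic at $t=1$, and during the approach outside $\mathcal N$. At all remaining steps, $\theta_{t-1}\in\mathcal N$.

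Conditionally on the earlier perturbations, $m_{t-1}$ is fixed and $\theta_{t-1}$ is uniform in a ball of radius $\eta^{K_0}$. If this ball meets $\mathcal N$, some unit vector $v$ satisfies $\langle v,\nabla^2f\,v\rangle\ge c$ throughout the ball. So $\langle v,\nabla f\rangle$ increases at rate at least $c$ on lines parallel to $v$.

By Fubini's theorem, $|g_{t-1}|<\eta^{K_0+3}$ has conditional probability $O(\eta^3)$, and $m_t=0$ has conditional probability zero. A union bound gives the required regularity, with $K=K_0+3$, with probability $1-O(\eta)$. ∎

**Proof of Corollary 5.** Here $\delta=1/\log(1/\eta)\to0$ and $\beta\to1$, so all parts of Theorem 4 apply. This gives the bound on $T$ and part (i).

The map $\mathcal D_0$ is locally bounded and has a closed graph. If $0\notin\mathcal D_0(y^\circ)$, there is therefore a vector $e$ with $\langle e,w\rangle\ge c$ for all $w\in\mathcal D_0(y)$ and all $y$ near $y^\circ$. For small $\bar s$ this gives $\langle e,Y(\bar s)-y^\circ\rangle\ge c\bar s$, which proves (ii).

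The last claim follows from $|Y'|\le C$ and $s_t=\eta^2(t-t_0)$. ∎

## Appendix C. Analysis of periodic oscillations

In this appendix $\beta$ is fixed, and constants may depend on it.

### C.1. Two scalar orbits and their stability

On a quadratic loss, motion along an eigenvector reduces after scaling to

$$\bar\mu_{t+1}=\beta\bar\mu_t+\varepsilon\bar a_t,\qquad\bar a_{t+1}=\bar a_t-\operatorname{sgn}\bar\mu_{t+1},\qquad\bar\mu_0=0 .$$

For $\bar a_0=1/2$, the solution is

$$\bar a_t=\frac{(-1)^t}2,\qquad\bar\mu_t=\frac{\beta^t-(-1)^t}{2\Lambda}.$$

For $\bar a_0=1$, the sequence $\bar a_t$ repeats $1,0,-1,0$, and

$$\bar\mu_{2j+1}=\varepsilon\,\frac{(-1)^j+\beta^{2j+2}}{1+\beta^2},\qquad\bar\mu_{2j+2}=\beta\bar\mu_{2j+1}.$$

In both cases $\inf_{t\ge1}|\bar\mu_t|>0$.

A transverse mode with eigenvalue $q\lambda$ sees the step size $\bar h_t=1/(\lambda|\bar\mu_t|)$. It evolves by the matrix

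$$\begin{pmatrix}1-\varepsilon q\lambda\bar h_t&-\beta\bar h_t\\ \varepsilon q\lambda&\beta\end{pmatrix}, \tag{16}$$

whose determinant is $\beta$. A real $2\times2$ matrix with determinant in $(0,1)$ has spectral radius below one exactly when $|\operatorname{tr}|<1+\det$.

On the first orbit $\varepsilon\lambda\bar h_t\to2(1+\beta)$, so the limiting trace is $(1+\beta)(1-2q)$. The limiting matrix is stable for $0<q<1$.

On the second orbit $\varepsilon\lambda\bar h_t$ alternates in the limit between $1+\beta^2$ and $(1+\beta^2)/\beta$. The two-step product has determinant $\beta^2$ and trace

$$(1+\beta^2)\Big(1-\frac{(1+\beta)^2}{\beta}q+\frac{1+\beta^2}{\beta}q^2\Big).$$

For $q>0$, stability is therefore equivalent to

$$q<\frac{(1+\beta)^2}{1+\beta^2}\qquad\text{and}\qquad(q-1)\big((1+\beta^2)q-2\beta\big)>0 .$$

This is Eq. (7).

### C.2. Persistence on a general loss

**Proof of Theorem 6.** The transverse modes contract, so the main task is to control the center of the oscillation. Let $\mathcal K\subseteq\Gamma$ be a compact neighborhood of $X([0,\bar s])$ in case (i), or of $y^\circ$ in case (ii), on which the eigenvalue hypothesis holds.

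Let $v_t$ be the unit eigenvector at $y_t$, with signs chosen continuously. Let $\Pi_t$ project onto the other eigenspaces of $H(y_t)$ with positive eigenvalues. Define

$$a_t=\frac{\langle v_t,x_t\rangle}\eta,\qquad\mu_t=\frac{\langle v_t,m_t\rangle}{\eta\lambda(y_t)},\qquad\chi_t=\frac{\Pi_tx_t}{\eta^2},\qquad p_t=\frac{(I-v_tv_t^\top)m_t}{\eta^2}.$$

Put $b_t=(\chi_t,p_t)$, $h_t=\eta/|m_t|$ and $\Delta_t=\max_{j\le t}|a_j-\bar a_j|$, using the appropriate scalar orbit. Initially $\Delta_0=O(\eta)$ and $b_0=O(1)$.

We argue inductively under the conditions $y_j\in\mathcal K$, $\Delta_j\le c_1$ and $|b_j|\le B$ for $j\le t$. The constants are chosen in the order $c_1$, $B$, $\eta$. Constants multiplying a power of $\eta$ may depend on $B$.

*Scaled recursions.* We have $x_t=\eta a_tv_t+O(\eta^2)$. Taylor expansion gives

$$\langle v_t,g_t\rangle=\eta\lambda(y_t)a_t+O(\eta^2),\qquad(I-v_tv_t^\top)g_t=\eta^2\big(H(y_t)\chi_t+a_t^2F(y_t)\big)+O(\eta^3),$$

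where $F=\frac12(I-vv^\top)\nabla^3f[v,v]$. Thus $\mu_{t+1}=\beta\mu_t+\varepsilon a_t+O(\eta)$, and so

$$|\mu_{t+1}-\bar\mu_{t+1}|\le\Delta_t+O(\eta).$$

For small $c_1$, the signs of $\mu_{t+1}$ and $\bar\mu_{t+1}$ agree, and

$$h_{t+1}=\frac1{\lambda(y_t)|\bar\mu_{t+1}|}+O(\Delta_t+\eta),\qquad u_{t+1}=\pm v_t+O(\eta).$$

It follows that $y_{t+1}-y_t=O(\eta^2)$, with normal component $O(\eta^4)$. The projectors also change by $O(\eta^2)$. Substitution in Eq. (1) gives

$$\begin{aligned}
p_{t+1}&=\beta p_t+\varepsilon\big(H(y_t)\Pi_t\chi_t+a_t^2F(y_t)\big)+O(\eta),\\
\chi_{t+1}&=\Pi_t(\chi_t-h_{t+1}p_{t+1})+O(\eta),\\
a_{t+1}&=a_t-\operatorname{sgn}(\bar\mu_{t+1})\big(1-\tfrac12\eta^2h_{t+1}^2|p_{t+1}|^2\big)+O(\eta^3).
\end{aligned} \tag{17}$$

The last line uses $|u_{t+1}|=1$, $|\xi_{t+1}|\le\eta^4$, and $\langle v_{t+1}-v_t,x_{t+1}\rangle=O(\eta^4)$. The last of these holds because $x_{t+1}$ is within $O(\eta^2)$ of a multiple of $v_{t+1}$, and both eigenvectors have unit length.

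*Transverse stability.* In an eigenbasis, the linear part of the recursion for $b_t$ consists of the blocks in Eq. (16), with step size $h_{t+1}$, and blocks $\operatorname{diag}(0,\beta)$.

By Section C.1 and compactness, there is an even $n$ such that every product of $n$ consecutive limiting matrices, with $y\in\mathcal K$ frozen, has norm at most $1/4$. For small $c_1$ and $\eta$, the actual products have norm at most $1/2$ after a fixed number of initial steps.

Hence products of length $j$ have norm at most $C\vartheta^j$, where $C$ and $\vartheta\in(\beta,1)$ do not depend on $B$. For small $\eta$, the forcing is also bounded independently of $B$. So $|b_{t+1}|\le B$ once $B$ is large enough.

*The drift.* Since $|m_t|$ is of order $\eta$, the run is $2$-regular and $z_t=O(1)$. The matrix constructed in Lemma 12 is $U_t=v_tv_t^\top+O(\delta)$. By Eqs. (4) and (14),

$$y_t-y_{t-1}=(s_t-s_{t-1})\big(-\tfrac14\nabla_\Gamma\log\lambda(y_t)+O(\delta)\big).$$

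Gronwall's inequality gives $y_t=X(s_t)+O(\delta)$ while the induction lasts and $t=O(\eta^{-2})$. Equation (17) gives $\Delta_{t+1}\le\Delta_t+C\eta^2$. The induction therefore lasts at least $c\eta^{-2}$ steps, which proves (ii).

*Cancellation at period two.* In case (i), both $\bar a_t^2=1/4$ and the limiting step size $2\Lambda/\lambda$ are independent of parity. The limiting affine recursion for $b_t$ has a fixed point $b^*(y)$, which is smooth in $y$. Variation of constants gives, after increasing $\vartheta<1$,

$$|b_t-b^*(y_t)|\le C(\Delta_t+\eta+\vartheta^t).$$

Consecutive values of $h_t^2|p_t|^2$ therefore differ by $O(\Delta_{t+1}+\eta+\vartheta^t)$. They enter Eq. (17) with opposite signs. Summing in pairs yields

$$\Delta_t\le C\eta+C\eta^2\sum_{j\le t}(\Delta_j+\eta+\vartheta^j).$$

By Gronwall's inequality, $\Delta_t=O(\eta)$ for $t\le\bar s/(\Lambda\eta^2)$. Hence

$$|m_t|=\eta\lambda(y_t)\Big(\frac1{2\Lambda}+O(\eta+\beta^t)\Big),\qquad z_t=\frac1\varepsilon+O(\eta+t\beta^t).$$

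So $s_t=\Lambda\eta^2t+O(\eta)$. This keeps $y_t$ in $\mathcal K$, closes the induction on the whole horizon, and proves (i). ∎

## Appendix D. Analysis of NSD-M in general norms

Write $N=\|\cdot\|_*$. Near $\mathcal K$, define

$$\nu=\frac{\nabla r}{N(\nabla r)},\qquad w=\nabla N(\nu),\qquad\Pi=I-\nu w^\top,\qquad\phi=\log N(\nabla r),\qquad e=\Pi\nabla\phi .$$

Homogeneity gives $\langle\nu,w\rangle=1$, $\Pi\nu=0$ and $G\nu=0$. Direct differentiation gives

$$D\nu[w]=e,\qquad Dw[w]=Ge,\qquad D\Pi[w]\,\nu=-e .$$

The field $w$ is transverse to $\Gamma$. Here $\Phi$ denotes the smooth retraction along its integral curves, and $\psi=\phi\circ\Phi$. Then $2\psi(\theta_t)=\log S(y_t)$ and $\langle\nabla\psi,w\rangle=0$.

On $\Gamma$ we have $D\Phi=\Pi^\top$. Differentiating $\langle\nabla\psi,w\rangle=0$ along $w$, we obtain on $\Gamma$

$$\nabla\psi=e,\qquad\nabla^2\psi[w,w]=-\langle e,Ge\rangle=-\gamma. \tag{18}$$

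**Proof of Theorem 7.** We identify the part of the buffer that is transverse to $\nu$, and use convexity when that part is too large to linearize. Apply Lemma 10 from step zero, with $\rho=C(|\theta_0-y^\circ|+\tau)$. It keeps the run near $\mathcal K$ and gives $|x_t|\le C\delta$ for $a\le t\le a+n$. Below, $\nu$ and $w$ are evaluated at $\theta_t$.

Write $m_t=\alpha_t\nu+p_t$, where $\alpha_t=\langle w,m_t\rangle$ and $p_t=\Pi(\theta_t)m_t$. Note that $|\alpha_t|\le N(m_t)$. Since $\Pi\nabla f=0$,

$$p_t=\beta p_{t-1}-\eta\,D\Pi(\theta_t)[u_t]\,m_t+O(\eta^2N(m_t)).$$

In particular $|p_t|\le C\eta A_t$. Let $\sigma\in\{\pm1\}$ be the sign of $\alpha_t$, chosen arbitrarily at zero. Then

$$\Big|\frac{m_t}{N(m_t)}-\sigma\nu\Big|+|u_t-\sigma w|\le\frac{C|p_t|}{N(m_t)} .$$

This follows from smoothness of $N$ when the ratio on the right is small, and from boundedness otherwise. The recursion becomes

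$$p_t=\beta p_{t-1}+\eta N(m_t)e(\theta_t)+O(\eta^2A_t).$$

For $a<t\le a+n$, Lemma 11 now gives

$$p_t=\eta A_t\tilde e,\qquad\tilde e=e(y_t)+O(\delta),\qquad\langle\tilde e,w\rangle=0 .$$

We insert this into the expansion

$$\psi(\theta_{t-1})-\psi(\theta_t)=\eta\langle\nabla\psi(\theta_t),u_t\rangle+\tfrac12\eta^2\nabla^2\psi(\theta_t)[u_t,u_t]+O(\eta^3). \tag{19}$$

Suppose first that $\eta z_t\le\sqrt\delta$. Linearizing $\nabla N$ at $\sigma\nu$ gives $u_t=\sigma w+\eta z_t(G\tilde e+O(\sqrt\delta))$. By Eqs. (18) and (19),

$$\log S(y_{t-1})-\log S(y_t)=\eta^2(2z_t-1)\big(\gamma(y_t)+O(\sqrt\delta)\big).$$

On the window we have $y_t=y_a+O(\sqrt\delta)$, so this proves the claim for $\beta=0$.

Suppose next that $\eta z_t>\sqrt\delta$. The number $\langle u_t,\tilde e\rangle$ is a subgradient of the convex function $b\mapsto N(\alpha_t\nu+b\tilde e)$ at the point $b=\eta A_t>\sqrt\delta|\alpha_t|$. Monotonicity of subgradients gives

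$$\langle u_t,\tilde e\rangle\ge\big\langle\nabla N(\sigma\nu+\sqrt\delta\,\tilde e),\tilde e\big\rangle=\sqrt\delta\,\gamma(y_t)+O(\delta).$$

This also holds if $\alpha_t=0$, because the left side is then $N(\tilde e)$. Since $\nabla\psi(\theta_t)=\tilde e+O(\delta)$, the expression in Eq. (19) is at least $\eta\sqrt\delta\,(\gamma(y_t)-C\sqrt\delta)$.

In both cases, with $Z=\sqrt\delta/\eta\ge2/\varepsilon$,

$$\log S(y_{t-1})-\log S(y_t)\ge\eta^2\big(2\min\{z_t,Z\}-1\big)\big(\gamma(y_a)-C\sqrt\delta\big).$$

The last factor is positive for small $\delta$. By Lemmas 1 and 11, the sum of $2\min\{z_t,Z\}-1$ over the window is at least

$$\Lambda n-C\varepsilon^{-2}\log(1/\eta)\ge\Lambda n(1-C\sqrt\delta).$$

Summing and dividing by $n$ proves the theorem. ∎

## Appendix E. Analysis of the continuous flow

We return to the Euclidean norm and the gradient-flow map $\Phi$, with $y=\Phi(\theta)$ and $x=\theta-y$. The next lemma provides a local substitute for the radial field used in Proposition 2.

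**Lemma 13 (An expanding field that does not increase the loss)** *Suppose that $y^*$ is not spectrally stationary. On a closed ball around $y^*$, there are a $C^1$ vector field $V$ and a $C^1$ function $\psi$ such that*

$$\langle\nabla f,V\rangle\le0,\qquad\langle u,DV\,u\rangle\ge c|u|^2\ \text{ for all }u,\qquad V=\nabla\psi+O(|x|).$$

**Proof of Lemma 13.** By separation and Eq. (4), there is a tangent vector $e$ with $\nabla^3f(y^*)[e,v,v]<0$ for every normal unit eigenvector $v$.

Let $F$ be the matrix of the form $\nabla^3f(y^*)[e,\cdot,\cdot]$ in an orthonormal eigenbasis of the normal space. Its block-diagonal part $F_0$, with blocks given by the eigenspaces, is negative definite. Define a skew matrix by

$$\Omega_{ij}=-\frac{F_{ij}}{\lambda_i-\lambda_j}\quad\text{if }\lambda_i\ne\lambda_j,\qquad\Omega_{ij}=0\quad\text{otherwise}.$$

Let $B=aI+\Omega$ on the normal space, and $B=0$ on the tangent space. For normal $x$,

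$$\tfrac12\langle x,Fx\rangle+\langle H(y^*)x,Bx\rangle=\tfrac12\langle x,F_0x\rangle+a\langle x,H(y^*)x\rangle .$$

Fix $a>0$ so small that this form is negative definite. For a large constant $L$, set

$$V(\theta)=P_y\big(e+L(y-y^*)\big)+Bx,\qquad\psi(\theta)=\langle e,y\rangle+\tfrac L2|y-y^*|^2 .$$

Since $D\Phi(\theta)=P_y+O(|x|)$, we have $V=\nabla\psi+O(|x|)$. With $P=P_{y^*}$,

$$\langle u,DV(y^*)u\rangle\ge L|Pu|^2+a|(I-P)u|^2-C|Pu||u|,$$

where $C$ does not depend on $L$. This is positive definite for large $L$, and remains so near $y^*$.

Finally, $H(y)P_y=0$, and $Px=o(|x|)$ as $\theta\to y^*$. Taylor expansion at $y$ gives

$$\langle\nabla f(\theta),V(\theta)\rangle=\tfrac12\nabla^3f(y^*)[e,x,x]+\langle H(y^*)x,Bx\rangle+o(|x|^2),$$

which is nonpositive on a small ball. ∎

**Proof of Theorem 8.** We show that the buffer cannot decay fast enough for the drift to stop. Take the ball of Lemma 13, small enough that Eq. (10) holds on it. Suppose that a solution eventually stays in this ball.

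The energy $E=f(\theta)+\tau|m|$ satisfies $\dot E=-|m|\ge-E/\tau$ almost everywhere. So $E(t)\ge E(0)e^{-t/\tau}$ and $\int_0^\infty|m|<\infty$. Both $m$ and $\dot m$ are Lipschitz. Barbalat's lemma gives first $m\to0$ and then $\dot m\to0$. Hence $\nabla f(\theta)\to0$, $x\to0$ and $E\to0$.

Put $M(t)=e^{t/\tau}|m(t)|$. For every $t$,

$$\int_t^\infty M\ \ge\ e^{t/\tau}\int_t^\infty|m|=e^{t/\tau}E(t)\ge E(0)>0 .$$

The tails of a convergent integral tend to zero, so $\int_0^\infty M=\infty$.

For large $t$, let $q(t)=-e^{t/\tau}\langle m,V(\theta)\rangle$. By Eq. (8) and Lemma 13,

$$\dot q=e^{t/\tau}\big(\langle m,DV\,u\rangle-\langle\nabla f,V\rangle/\tau\big)\ge cM .$$

So $q>0$ from some time $t_1$ on. Then $m\ne0$, and

$$\langle\dot\theta,V\rangle=q/M\ge c\,q/\dot q .$$

Also $\int_{t_1}^T\dot q/q\le T/\tau+C$, because $m$ and $V$ are bounded. The Cauchy–Schwarz inequality yields

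$$\int_{t_1}^T\langle\dot\theta,V\rangle\,dt\ \ge\ \frac{c\,(T-t_1)^2}{T/\tau+C}=(c\tau+o(1))\,T .$$

But $V=\nabla\psi+O(|x|)$, the function $\psi$ is bounded, and $x\to0$. The same integral is therefore $o(T)$, which is a contradiction. ∎
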